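# Comparison of Communication Graphs in Distributed $\mathcal H_2$ Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one communication graph is better than another for distributed $\mathcal H_2$ control of identical linear agents, whatever the agent dynamics are. The graphs are connected, undirected and weighted, and the gain of the static diffusive protocol is optimized separately on each. Given two graphs, the first not complete with equal weights, we find the smallest $r$ such that the optimal cost on the first is at most $r$ times that on the second for all stabilizable agents, of any order and input dimension. This constant is the value of a linear program. It is finite exactly when the set of nonzero Laplacian eigenvalues of the second graph contains a dilate of that of the first. For agents in standard form, the same constant is sharp for the excess over the centralized cost. For example, over general agents, closing a path on $N\ge4$ nodes into a ring at most doubles the optimal cost if $N$ is odd, but can multiply it by an arbitrarily large factor if $N$ is even. We also show that optimal protocols have no guaranteed gain margin, even in standard form, on any graph that is not complete with equal weights.

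## 1. Introduction

A distributed protocol for a multi-agent system has two ingredients, a local feedback gain and a communication graph. In Jiao, Trentelman and Camlibel (2018), the graph is fixed and performance is measured by an $\mathcal H_2$ cost on the output disagreement along its edges. Since minimizing this cost is a non-convex problem, the authors derive suboptimal gains from a Riccati inequality. The graph enters this inequality only through the extreme nonzero Laplacian eigenvalues $\lambda_2$ and $\lambda_N$. It is natural to ask which features of the graph govern the optimal cost itself.

Several ways of ranking graphs are known. Barahona and Pecora (2002) use the eigenratio $\lambda_N/\lambda_2$, which is appropriate when the stabilizing coupling strengths form an interval. Nishikawa and Motter (2006) show, under assumptions on the stability region, that networks with equal nonzero eigenvalues are the most synchronizable. For first-order consensus networks, Siami and Motee (2017) study performance measures that are monotone and convex in the Laplacian.

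Less regular behavior occurs for general agents with a *prescribed* gain. Duan, Chen and Huang (2009) construct couplings whose synchronization region has any given number of components. Li, Duan and Chen (2011) study $\mathcal H_2$ performance regions, and Mousavi and Motee (2019) express the performance as the sum of a rational function over the spectrum. Irregularity under a prescribed gain says little about the optimal cost, however. A designer with full state feedback can always choose a gain whose synchronization region contains a half-line (Li et al., 2010), so optimization might be expected to remove the irregularity.

In this paper we show that it does not. Call a graph *uniform* if it is complete with equal weights. Our results are the following.

1. On any finite family of non-uniform graphs, the optimal cost of a suitable agent approximates $\inf_{c>0}\sum_{i\ge2}\lambda_i f(c\lambda_i)$, where $f$ is any bounded continuous nonnegative function (Theorem 6).
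2. The best agent-independent constant comparing a non-uniform graph with any other graph is the value of an explicit linear program (Theorem 7). For equal total weight, the first graph is never worse than the second if and only if the spectrum of the second is a mixture of dilates of the spectrum of the first. This criterion is unchanged if only agents in standard form are admitted (Corollary 8).
3. For a non-uniform graph and any compact set of positive numbers disjoint from its spectrum, there is an agent in standard form all of whose optimal gains fail to stabilize at every coupling strength in that set (Theorem 11).

The order and input dimension of the agents are unrestricted throughout. To our knowledge, graphs have not previously been compared in this way.

The form of the question, and the separation argument in Theorem 7, are borrowed from the comparison of statistical experiments (Blackwell, 1953). The mixture criterion parallels the convolution criterion for translation experiments (Torgersen, 1972). The third result is in the spirit of Doyle (1978); see Kashyap and Lessard (2023) for margins of decentralized regulators. The main work is to build agents for which a completely unconstrained gain matrix has essentially one useful degree of freedom. For this we use a quantitative version of the internal model principle of Francis and Wonham (1976).

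The paper is organized as follows. Section 2 fixes notation and Section 3 states the problem. Section 4 contains the construction, which concerns a single linear system. Section 5 applies it to networks, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The $\mathcal L_2[0,\infty)$ norm is $\|\cdot\|_2$, with the Frobenius norm used pointwise for matrix-valued functions. The Laplace transform of $v$ is $\hat v$. By the Cauchy–Schwarz inequality,
$$|\hat v(s)|\le \|v\|_2/\sqrt{2\operatorname{Re}s}\qquad(\operatorname{Re}s>0).\tag{1}$$
For real $c,b$ we put
$$S=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad \Delta_n(c,b)=I_n\otimes(cI_2+bS).$$

### 2.2 Graph Theory

All graphs are connected, simple, undirected and positively weighted, with at least two nodes. The Laplacian of $\mathcal G$ is $\mathcal L=RWR^\top$, where $R$ is the incidence matrix and $W$ is the diagonal matrix of edge weights. Its eigenvalues are $0<\lambda_2\le\dots\le\lambda_N$.

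Let $\operatorname{sp}\mathcal G$ be the *set* of nonzero eigenvalues. It is a singleton if and only if $\mathcal G$ is uniform. For $\lambda>0$, let $m_{\mathcal G}(\lambda)$ be $\lambda$ times its multiplicity as an eigenvalue, so that $\sum_\lambda m_{\mathcal G}(\lambda)=\operatorname{tr}\mathcal L$.

For a second graph $\mathcal G'$, with Laplacian $\mathcal L'$, consider the finite set
$$\mathcal C=\{c>0:\ c\cdot\operatorname{sp}\mathcal G\subseteq\operatorname{sp}\mathcal G'\}.$$
Define $r(\mathcal G,\mathcal G')$ to be the least $r$ for which some probability vector $(\pi_c)_{c\in\mathcal C}$ satisfies
$$\sum_{c\in\mathcal C}\pi_c\,m_{\mathcal G}(\mu/c)\le r\,m_{\mathcal G'}(\mu)\qquad\text{for all }\mu\in\operatorname{sp}\mathcal G'.\tag{2}$$
If $\mathcal C$ is empty, put $r(\mathcal G,\mathcal G')=\infty$.

## 3. Problem Formulation

An *agent* $\Sigma$ is a system
$$\dot x=Ax+Bu+Ed,\qquad z=Cx+Du$$
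with $(A,B)$ stabilizable. It is in *standard form* if $D^\top C=0$ and $D^\top D=I$. Put
$$\phi_\Sigma(F)=\|(C+DF)e^{(A+BF)t}E\|_2^2$$
if $A+BF$ is Hurwitz, and $\phi_\Sigma(F)=\infty$ otherwise.

Following Jiao et al. (2018), we place a copy of $\Sigma$ at each node of $\mathcal G$ and apply the protocol $u=(\mathcal L\otimes K)x$ to the stacked state. The cost $J_{\Sigma,\mathcal G}(K)$ is the squared $\mathcal H_2$ norm from the stacked disturbance to $\zeta=(W^{1/2}R^\top\otimes I)z$. We set it to $\infty$ if the protocol does not achieve state synchronization, that is, if some $A+\lambda_iBK$ with $i\ge2$ is not Hurwitz. Then
$$J_{\Sigma,\mathcal G}(K)=\sum_{i=2}^N\lambda_i\,\phi_\Sigma(\lambda_iK)=\sum_{\lambda\in\operatorname{sp}\mathcal G}m_{\mathcal G}(\lambda)\,\phi_\Sigma(\lambda K).\tag{3}$$
Jiao et al. (2018) prove this in standard form. In general it follows from $|\zeta|^2=z^\top(\mathcal L\otimes I)z$ by diagonalizing $\mathcal L$ orthogonally.

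The *optimal cost* and the *excess cost* are
$$J^*_\Sigma(\mathcal G)=\inf_KJ_{\Sigma,\mathcal G}(K),\qquad J^{\rm ex}_\Sigma(\mathcal G)=J^*_\Sigma(\mathcal G)-\operatorname{tr}\mathcal L\cdot\inf_F\phi_\Sigma(F).$$
Both are finite, because stabilizability guarantees a synchronizing gain (Li et al., 2010). The subtracted term is the centralized cost, obtained when every term in (3) may use its own gain. Hence $J^{\rm ex}_\Sigma\ge0$, with equality on uniform graphs. The remaining graphs are the subject of this paper.

**Problem 1.** Given a non-uniform graph $\mathcal G$ and a graph $\mathcal G'$, find all $r\ge0$ such that $J^*_\Sigma(\mathcal G)\le rJ^*_\Sigma(\mathcal G')$ for every agent $\Sigma$. Do the same for the excess cost of agents in standard form.

We treat both classes because the usual preliminary feedback that produces the standard form is not diffusive.

## 4. Linear Systems with a Prescribed $\mathcal H_2$ Cost Profile

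Throughout this section we fix:

- a bounded continuous function $f:(0,\infty)\to[0,\infty)$;
- a finite nonempty set $\Lambda\subset(0,\infty)$;
- a compact, possibly empty, set $Z\subset(0,\infty)\setminus\Lambda$;
- a tolerance $\varepsilon>0$.

We first realize the cost profile $f$, with instability on $Z$, using gains of the form $\Delta_n(c,b)$. We then build an agent whose cost forces this form on an arbitrary gain.

### 4.1 Systems with a Structured Gain

We begin with a variant of the familiar coercivity of the quadratic cost (see Fatkhullin and Polyak, 2021).

**Lemma 2.** Let $K,M,Y$ be matrices with $\|Y\|\le1$, $\|KY\|\ge\sigma\|K\|$ and $\|M\|\le\ell(1+\|K\|)$, where $0<\sigma\le1$ and $\ell>0$. Then
$$\|Ke^{Mt}Y\|_2^2\ge\frac{\sigma^3\|K\|^2}{16\,\ell\,(1+\|K\|)}.$$

*Proof.* For $0\le t\le\sigma/(4\ell(1+\|K\|))$ we have $\|e^{Mt}-I\|\le e^{\sigma/4}-1\le\sigma/2$. Hence $\|Ke^{Mt}Y\|\ge\sigma\|K\|/2$ on this interval. Square and integrate. $\square$

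**Lemma 3.** There exist $n$, an invertible $B_0\in\mathbb R^{2n\times2n}$, a column $e_0$ and a row $h_0$ such that
$$M(c,b)=I_n\otimes S+B_0\Delta_n(c,b),\qquad \psi(c,b)=\|h_0\Delta_n(c,b)e^{M(c,b)t}e_0\|_2^2$$
have the following properties.

(i) If $c\in\Lambda$, then $M(c,0)$ is Hurwitz and $\psi(c,0)<f(c)+\varepsilon$.

(ii) If $(c,b)\ne(0,0)$ and $M(c,b)$ has no eigenvalue with positive real part, then $c>0$, $c\notin Z$ and $\psi(c,b)\ge f(c)$.

*Proof.* A *cell* is the two-dimensional system
$$\dot x_j=Sx_j-u_j+v_j,\qquad u_j=(cI+bS)x_j.$$
Its transfer matrix from $v_j$ to $u_j$ is $g_1I+g_2S$, where
$$g_1(s)=\frac c{s+c},\qquad g_2(s)=\frac{c+bs}{(s+c)^2}.$$
Feeding a scalar signal into the first or second coordinate of $v_j$, and reading the first coordinate of $u_j$, realizes $g_1$ or $g_2$, respectively.

Let $p(y)=\sum_{j=0}^kp_jy^j$ be a real polynomial. For $c>0$, a parallel connection of cascades of cells realizes
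$$T_p(s)=\sum_{j=0}^kp_j\,g_2^{\,j}\,g_1^{\,2k+1-2j}=\frac{p\big(\frac1c+\frac bc\frac sc\big)}{(1+s/c)^{2k+1}}.\tag{4}$$
If the connection has $n_p$ cells, its equations are
$$\dot x=(I_{n_p}\otimes S)x+B_pu+e_pd,\qquad u=\Delta_{n_p}(c,b)x,$$
with output $h_pu$. The matrices $B_p,e_p,h_p$ do not depend on $(c,b)$, and $B_p$ is block triangular with diagonal blocks $-I_2$. Thus $B_p$ is invertible and the characteristic polynomial of the connection is $(s+c)^{2n_p}$. We assemble $B_0$ from three parts.

*The cost part.* Fix $0<\alpha<\min\Lambda$. The function $\chi(y)=yf(1/y)$, with $\chi(0)=0$, is continuous on $[0,1/\alpha]$. By the Weierstrass theorem there is a polynomial $p$, of degree $k$ say, such that
$$\chi<p^2<\chi+\varepsilon/\max\Lambda\qquad\text{on }[0,1/\alpha].$$
Rescale $h_p$ by a suitable constant. Parseval's identity and (4) then show that the squared $\mathcal H_2$ norm of this connection is $c\,G(1/c,b/c)$, where
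$$G(y,\theta)=\int_{\mathbb R}\frac{|p(y+\mathrm i\theta\omega)|^2}{(1+\omega^2)^{2k+1}}\,d\omega\ \Big/\int_{\mathbb R}\frac{d\omega}{(1+\omega^2)^{2k+1}}.$$
The function $G$ is a polynomial and $G(y,0)=p(y)^2$. By compactness there is $\theta_0>0$ such that $G(y,\theta)\ge\chi(y)$ for $0\le y\le1/\alpha$ and $|\theta|\le\theta_0$. Consequently,
$$\begin{aligned}c\,G(1/c,0)&<f(c)+\varepsilon&&\text{if }c\in\Lambda,\\ c\,G(1/c,b/c)&\ge f(c)&&\text{if }c\ge\alpha,\ |b|\le\theta_0c.\end{aligned}\tag{5}$$

*The part that restricts $(c,b)$.* Consider the two invertible matrices
$$B_\pm=\begin{pmatrix}0&\mp1/\alpha\\ \pm1&-\theta_0\end{pmatrix}.$$
The matrix $S+B_\pm(cI+bS)$ has trace $\pm b-\theta_0c$ and determinant $c(c/\alpha\mp1)$. Both matrices are therefore Hurwitz if $b=0$ and $c>\alpha$. If neither has an eigenvalue with positive real part, the traces give $|b|\le\theta_0c$. If moreover $(c,b)\ne(0,0)$, then $c>0$, and the determinant for $B_+$ gives $c\ge\alpha$.

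*The part that excludes $Z$.* As in Duan et al. (2009), we let a polynomial in the gain decide the sign of the characteristic polynomial at the origin. Choose a real polynomial $q$ with
$$|q(0)|<1,\qquad |q(1/c)|<1\ \ (c\in\Lambda),\qquad q(1/c)>1\ \ (c\in Z).$$
Feed the output of the connection $T_q$ back to its input. This replaces $B_q$ by $\tilde B_q=B_q+e_qh_q$, and the characteristic polynomial becomes
$$(s+c)^{2n_q}(1-T_q(s)).$$
Put $s=b=0$, divide by $c^{2n_q}$ and let $c\to\infty$. This gives $\det\tilde B_q=1-q(0)\ne0$.

If $c\in\Lambda$ and $b=0$, then $|T_q|<1$ on the closed right half-plane, so the loop is stable. If $c\in Z$, then for every $b$ we have $T_q(0)>1$ and $T_q(+\infty)=0$, so the loop has a positive real eigenvalue.

Finally, take $B_0=\operatorname{diag}(B_p,B_+,B_-,\tilde B_q)$, and extend $e_p$ and $h_p$ by zeros to obtain $e_0$ and $h_0$. Properties (i) and (ii) follow from the stability statements above and (5). $\square$

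### 4.2 Systems with an Unconstrained Gain

Take $n,B_0,e_0,h_0$ from Lemma 3. We append two coordinates that monitor the sum of the $n$ two-dimensional blocks of the state. With $V=\mathbf 1_n^\top\otimes I_2$, put
$$Y=\begin{pmatrix}I_{2n}\\V\end{pmatrix},\qquad \Pi=\begin{pmatrix}I_{2n}&0\end{pmatrix},\qquad \Gamma=\begin{pmatrix}-V&I_2\end{pmatrix},\qquad\Theta=\begin{pmatrix}\Pi\\ \Gamma\end{pmatrix}.$$
Then $\Pi Y=I$ and $\Gamma Y=0$. Define the invertible matrix $B_1=\Theta^{-1}\operatorname{diag}(B_0,-I_2)\Theta$. Since $\Theta$ commutes with $I_{n+1}\otimes S$,
$$M_1(c,b):=I_{n+1}\otimes S+B_1\Delta_{n+1}(c,b)=\Theta^{-1}\operatorname{diag}\big(M(c,b),\,(1-b)S-cI\big)\Theta.\tag{6}$$
In particular $M_1Y=YM$. We also have $\Delta_{n+1}Y=Y\Delta_n$.

For $0<\eta<1$ let
$$\delta=e^{-1/\eta},\qquad S_j=\begin{pmatrix}0&1\\-j^2\eta^2&0\end{pmatrix},\qquad A_\eta=\operatorname{diag}(S_1,\dots,S_{n+1})-\delta I.$$
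Given $\rho>0$, the agent $\Sigma_\eta$ has state $(x,w)$ and input $u$, with $x,w,u\in\mathbb R^{2n+2}$:
$$\begin{aligned}\dot x&=A_\eta x+B_1(u-w)+\begin{pmatrix}Ye_0&\rho Y&\eta^2I\end{pmatrix}d_1,\\ \dot w&=A_\eta w+\begin{pmatrix}\rho Y&\eta^2I\end{pmatrix}d_2,\\ z&=D_\eta(u-w),\qquad D_\eta=\begin{pmatrix}h_0\Pi\\ \rho I\\ \eta^{-1}\Gamma\end{pmatrix}.\end{aligned}\tag{7}$$
Its state matrix is Hurwitz. We write $\phi_\eta=\phi_{\Sigma_\eta}$ and $K_0=\begin{pmatrix}I&0\end{pmatrix}$.

The idea is as follows. The input must reproduce the very slowly decaying signal $w$. Feedforward can do so at one coupling strength, but not at two. The gain must then use $x$ as an internal model of $w$, which makes its action on $x$ nearly block diagonal. The heavily weighted output $\Gamma(u-w)$ makes the diagonal blocks nearly equal.

**Theorem 4.** For every sufficiently small fixed $\rho>0$, the following hold.

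(i) For all sufficiently small $\eta$ and all $c\in\Lambda$, we have $\phi_\eta(cK_0)<f(c)+\varepsilon$.

(ii) Let $\eta_k\to0$. Let $K^{(k)}$ be gains such that $\phi_{\eta_k}(\lambda K^{(k)})$ and $\phi_{\eta_k}(\lambda'K^{(k)})$ are bounded, for two distinct numbers $\lambda,\lambda'>0$. After passing to a subsequence, there is $c>0$ with the following property. If $\mu_k\to\mu>0$ and every $\phi_{\eta_k}(\mu_kK^{(k)})$ is finite, then
$$c\mu\notin Z\qquad\text{and}\qquad\liminf_k\phi_{\eta_k}(\mu_kK^{(k)})\ge f(c\mu).$$

*Proof.* Put $v=u-w$, and note that $|z|\ge\rho|v|$.

(i) Let $c\in\Lambda$. By (6) and Lemma 3, $M_1(c,0)$ is Hurwitz. Hence so is
$$A_\eta+cB_1=M_1(c,0)+O(\eta^2)$$
for small $\eta$, and the feedback $u=cx$ is stabilizing. Along its impulse responses, $v=cx-w$ satisfies $\dot v=(A_\eta+cB_1)v$. The impulse response matrix from $(d_1,d_2)$ to $v$ therefore differs by $O(\eta^2)$ in $\mathcal L_2$ from
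$$Ye^{M(c,0)t}\begin{pmatrix}ce_0&c\rho I&0&-\rho I&0\end{pmatrix}.$$
Since $\Gamma Y=0$, the output $\eta^{-1}\Gamma v$ tends to zero in $\mathcal L_2$. Thus
$$\lim_{\eta\to0}\phi_\eta(cK_0)=\psi(c,0)+O(\rho^2).$$
As $\Lambda$ is finite, (i) follows from Lemma 3(i) when $\rho$ is small.

(ii) We suppress the index $k$ and partition $K=\begin{pmatrix}K_1&K_2\end{pmatrix}$ according to $(x,w)$. Let $\gamma$ bound both costs. Call a quantity *moderate* if it is $O(\eta^{-j})$ for some $j$, and *negligible* if it is $O(\eta^j)$ for every $j$. In particular, $\sqrt\delta$ is negligible.

*Step 1: $K_1$ is moderate.* Let $\mathcal A=A_\eta+\lambda B_1K_1$. In the responses to $d_1$ we have $w=0$ and $v=\lambda K_1e^{\mathcal At}x(0)$. Selecting parts of the disturbance and of the output gives
$$\rho\eta^2\lambda\|K_1e^{\mathcal At}\|_2\le\sqrt\gamma,\qquad \rho^2\lambda\|K_1e^{\mathcal At}Y\|_2\le\sqrt\gamma,\qquad \rho\lambda\|\Gamma K_1e^{\mathcal At}Y\|_2\le\eta\sqrt\gamma.\tag{8}$$
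We have $\|\mathcal A\|\le\ell(1+\|K_1\|)$ with $\ell$ independent of $\eta$. The first inequality and Lemma 2 give $\|K_1\|=O(\eta^{-4})$.

*Step 2: $K_1$ is asymptotically block diagonal.* For $a\in\mathbb C^{2n+2}$, start the two closed loops with gains $\lambda K$ and $\lambda'K$ from $x(0)=0$, $w(0)=a$. They have the same $w$. Mark the other signals of the second loop by a prime, and put
$$y=x-x',\qquad\kappa=1/\lambda-1/\lambda'\ne0.$$
Subtracting the identities $(v+w)/\lambda=K_1x+K_2w$ and $(v'+w)/\lambda'=K_1x'+K_2w$ eliminates $K_2$. We obtain
$$K_1y=\kappa w+\frac v\lambda-\frac{v'}{\lambda'},\qquad\dot y=A_\eta y+B_1(v-v'),\qquad y(0)=0.\tag{9}$$
The disturbance block $\eta^2I$ acting on $w$ shows that
$$\|v\|_2,\ \|v'\|_2\le\rho^{-1}\eta^{-2}\sqrt\gamma\,|a|.$$

The eigenvalues of $A_\eta$ are $\pm\mathrm ij\eta-\delta$, for $1\le j\le n+1$. The corresponding eigenvector has $(1,\pm\mathrm ij\eta)^\top$ in block $j$ and zeros elsewhere. The matrix of these eigenvectors and its inverse are both moderate.

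Let $a$ be one of these eigenvectors, with eigenvalue $\mathrm i\omega-\delta$. Evaluate the Laplace transform of (9) at $s=\mathrm i\omega+\delta$. We have $\hat w(s)=a/(2\delta)$. By (1), $\sqrt\delta\,\hat v(s)$ and $\sqrt\delta\,\hat v'(s)$ are moderate. All other eigenvalues of $A_\eta$ are at distance at least $\eta$ from $s$. Expanding in eigenvectors therefore gives
$$\hat y(s)=\xi a+\tilde y,$$
where $\xi\in\mathbb C$ and $\sqrt\delta\,\tilde y$ is moderate. Substitute this into the first equation of (9), multiply by $2\delta/\kappa$ and use Step 1. With $\xi'=2\delta\xi/\kappa$, we get
$$\xi'K_1a=a+e,\qquad e\text{ negligible}.$$
Since $|a|\ge1$, eventually $|\xi'|\,\|K_1\|\,|a|\ge1/2$. Hence $1/\xi'$ is moderate and $K_1a-a/\xi'$ is negligible.

This holds for every vector of the eigenbasis. So $K_1$ differs negligibly from a matrix that is diagonal in that basis. Such a matrix is block diagonal, with blocks $c_jI+b_jS_j$ and complex $c_j,b_j$. Taking real parts, we conclude that
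$$K_1=\operatorname{diag}(c_1I+b_1S_1,\dots,c_{n+1}I+b_{n+1}S_{n+1})+o(1),\tag{10}$$
with real $c_j,b_j$ depending on $k$.

*Step 3: $K_1$ is bounded.* Let $X$ be block diagonal with $2\times2$ blocks. Every block of $X$ occurs as a submatrix of $XY$, so $\|XY\|\ge\|X\|$. By (10),
$$\|K_1Y\|\ge\|K_1\|-o(1).$$
If $\|K_1\|$ were unbounded, Lemma 2 applied with $Y/\|Y\|$ and $\sigma=1/(2\|Y\|)$ would contradict the second inequality in (8). We can thus pass to a subsequence along which
$$K_1\to\bar K=\operatorname{diag}(X_1,\dots,X_{n+1}),$$
where each $X_j$ is a real linear combination of $I_2$ and $S$.

*Step 4: the blocks are equal.* Now $\mathcal A$ converges to some $\bar{\mathcal A}$. By the third inequality in (8), the continuous function $\Gamma\bar Ke^{\bar{\mathcal A}t}Y$ vanishes on $[0,1]$. At $t=0$ this reads
$$\begin{pmatrix}X_{n+1}-X_1&\cdots&X_{n+1}-X_n\end{pmatrix}=0.$$
Hence $\bar K=\Delta_{n+1}(c,b)$ for some real $c,b$.

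*Step 5: $(c,b)\ne(0,0)$.* Apply (9) with $a$ equal to the first column of $Y$. The disturbance block $\rho Y$ acting on $w$ gives $\|v\|_2,\|v'\|_2\le\rho^{-2}\sqrt\gamma$. So $y$ is bounded on any fixed interval $[0,t_1]$, uniformly in $k$. On this interval $w\to a$ uniformly, because $(I\otimes S)a=0$. If $\bar K=0$, then (9) yields
$$|\kappa|\,|a|\sqrt{t_1}\le(1/\lambda+1/\lambda')\,\rho^{-2}\sqrt\gamma$$
for every $t_1$, which is impossible.

*Step 6: conclusion.* Let $\mu_k\to\mu$ be as in the statement. The Hurwitz matrices $A_\eta+\mu_kB_1K_1$ converge to $M_1(\mu c,\mu b)$. By (6), $M(\mu c,\mu b)$ has no eigenvalue with positive real part. Lemma 3(ii) gives
$$\mu c>0,\qquad\mu c\notin Z,\qquad\psi(\mu c,\mu b)\ge f(\mu c).$$
The constant sequence $\mu_k=\lambda$ is admissible, so $c>0$.

Finally, the response from the disturbance column $Ye_0$ to the output $h_0\Pi v$ converges pointwise to $h_0\Delta_n(\mu c,\mu b)e^{M(\mu c,\mu b)t}e_0$. By Fatou's lemma, the lower limit of the cost is at least $\psi(\mu c,\mu b)$. $\square$

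The agents (7) are not in standard form. The next lemma removes their cross term at the price of an additive constant.

**Lemma 5.** Fix $\rho$ and $\eta$, and let $Q=(D_\eta^\top D_\eta)^{1/2}$. For each $\tau>0$ there are a constant $\beta_\tau$ and an agent $\Sigma^\tau$ in standard form, with $A$ Hurwitz, $C^\top C>0$ and $EE^\top>0$, such that the following holds. The gain $QF$ stabilizes $\Sigma^\tau$ if and only if $F$ stabilizes $\Sigma_\eta$, and in that case
$$\phi_{\Sigma^\tau}(QF)=\phi_\eta(F)+\beta_\tau+\tau^2\nu(F),\tag{11}$$
where $0\le\nu(F)<\infty$ does not depend on $\tau$. Moreover, for every graph $\mathcal G$,
$$\lim_{\tau\to0}J^{\rm ex}_{\Sigma^\tau}(\mathcal G)=J^*_{\Sigma_\eta}(\mathcal G).\tag{12}$$

*Proof.* Put $P=B_1^{-\top}Q^2$ and $H=A_\eta^\top P+PA_\eta$. Keep the state equations of (7), regard $Qu$ as the input, and take the output
$$z^\tau=\begin{pmatrix}\tau x+\tau^{-1}Hw\\ w\\ Qu\end{pmatrix}.$$
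This agent has the stated structural properties. In the absence of disturbances, and with $v=u-w$,
$$\frac d{dt}\,x^\top Pw=x^\top Hw+v^\top Q^2w.$$
It follows that
$$|z^\tau|^2=|z|^2+\tau^2|x|^2+2\frac d{dt}\,x^\top Pw+\big(\tau^{-2}|Hw|^2+|w|^2+|Qw|^2\big).$$
Every impulse response starts with $x(0)=0$ or $w(0)=0$. Under a stabilizing feedback, the derivative therefore integrates to zero. The term in parentheses does not depend on the feedback. Integrating and summing over the disturbance columns gives (11), with $\nu(F)$ the squared $\mathcal H_2$ norm from $(d_1,d_2)$ to $x$.

The constant $\beta_\tau$ cancels in the excess cost. As $\tau\downarrow0$, the functions $\phi_\eta+\tau^2\nu$ decrease pointwise to $\phi_\eta$. Hence the two infima defining the excess cost converge to the corresponding infima for $\phi_\eta$. Since the stabilizing feedback $u=w$ gives $\inf\phi_\eta=0$, we obtain (12). $\square$

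## 5. Comparison of Graphs for Multi-Agent Systems

We now return to networks. For a function $f$ as in Section 4, define
$$\Phi_f(\mathcal G)=\inf_{c>0}\sum_{\lambda\in\operatorname{sp}\mathcal G}m_{\mathcal G}(\lambda)f(c\lambda).$$
We first show that each such graph functional can be approximated by an optimal cost.

**Theorem 6.** Let $f:(0,\infty)\to[0,\infty)$ be bounded and continuous, let $\mathcal G_1,\dots,\mathcal G_l$ be graphs, and let $\varepsilon_0>0$. There is an agent $\Sigma$ such that
$$\begin{aligned}J^*_\Sigma(\mathcal G_j)&<\Phi_f(\mathcal G_j)+\varepsilon_0&&\text{for every }j,\\ J^*_\Sigma(\mathcal G_j)&>\Phi_f(\mathcal G_j)-\varepsilon_0&&\text{for every non-uniform }\mathcal G_j.\end{aligned}$$
There is also an agent in standard form whose excess costs satisfy these inequalities.

*Proof.* Choose $c_j$ attaining the infimum in $\Phi_f(\mathcal G_j)$ to within $\varepsilon_0/2$. Apply Theorem 4 with
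$$\Lambda=\bigcup_jc_j\operatorname{sp}\mathcal G_j,\qquad Z=\emptyset,\qquad\varepsilon=\frac{\varepsilon_0}{2\max_j\operatorname{tr}\mathcal L_j}.$$
By (3) and Theorem 4(i), the gains $c_jK_0$ give the upper bounds for all small $\eta$.

Suppose that the lower bound fails for a non-uniform $\mathcal G_j$ along a sequence $\eta_k\to0$. Choose gains $K^{(k)}$ of cost at most $\Phi_f(\mathcal G_j)-\varepsilon_0/2$. By (3), $\phi_{\eta_k}(\lambda K^{(k)})$ is bounded for every $\lambda\in\operatorname{sp}\mathcal G_j$, and there are at least two such $\lambda$. Theorem 4(ii) provides $c>0$ with
$$\sum_\lambda m_{\mathcal G_j}(\lambda)f(c\lambda)\le\Phi_f(\mathcal G_j)-\varepsilon_0/2.$$
This contradicts the definition of $\Phi_f$. So $\Sigma=\Sigma_\eta$ works for small $\eta$. The last assertion follows from (12). $\square$

The next theorem solves Problem 1.

**Theorem 7.** Let $\mathcal G$ be a non-uniform graph, let $\mathcal G'$ be any graph, and let $0\le r<\infty$. The following are equivalent.

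(a) $r\ge r(\mathcal G,\mathcal G')$.

(b) $J^*_\Sigma(\mathcal G)\le rJ^*_\Sigma(\mathcal G')$ for every agent $\Sigma$.

(c) $J^{\rm ex}_\Sigma(\mathcal G)\le rJ^{\rm ex}_\Sigma(\mathcal G')$ for every agent $\Sigma$ in standard form.

*Proof.* Assume (a), and let $\pi$ satisfy (2). For every gain $K$ that synchronizes $\mathcal G'$, formula (3) gives
$$J^*_\Sigma(\mathcal G)\le\sum_{c\in\mathcal C}\pi_cJ_{\Sigma,\mathcal G}(cK)=\sum_{\mu\in\operatorname{sp}\mathcal G'}\phi_\Sigma(\mu K)\sum_{c\in\mathcal C}\pi_cm_{\mathcal G}(\mu/c)\le rJ_{\Sigma,\mathcal G'}(K).$$
This proves (b). The same computation with the nonnegative function $\phi_\Sigma-\inf\phi_\Sigma$ proves (c).

Now let $r<r(\mathcal G,\mathcal G')$. We claim that some $f_0:\operatorname{sp}\mathcal G'\to[0,\infty)$ satisfies
$$\sum_{\lambda\in\operatorname{sp}\mathcal G}m_{\mathcal G}(\lambda)f_0(c\lambda)>ra\quad\text{for all }c\in\mathcal C,\qquad a:=\sum_\mu m_{\mathcal G'}(\mu)f_0(\mu).\tag{13}$$
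If $\mathcal C$ is empty, take $f_0=0$. Otherwise, consider the convex hull of the finitely many vectors $m_{\mathcal G}(\cdot/c)\in\mathbb R^{\operatorname{sp}\mathcal G'}$, $c\in\mathcal C$. It is compact and disjoint from the closed convex set $\{y:y\le rm_{\mathcal G'}\}$. Let $f_0$ be a strictly separating functional that is larger on the convex hull. It is bounded above on the second set, so it is nonnegative, and (13) holds.

For integers $k\ge1$, define the bounded continuous functions
$$f_k(t)=\min\Big\{k,\ \min_{\mu\in\operatorname{sp}\mathcal G'}\big(f_0(\mu)+k|t-\mu|\big)\Big\}.$$
Since $f_k\le f_0$ on $\operatorname{sp}\mathcal G'$, we have $\Phi_{f_k}(\mathcal G')\le a$.

Suppose that $\Phi_{f_k}(\mathcal G)\le ra$ for all $k$, and choose $c_k$ with
$$\sum_\lambda m_{\mathcal G}(\lambda)f_k(c_k\lambda)\le ra+1/k.$$
For each $\lambda\in\operatorname{sp}\mathcal G$, the point $c_k\lambda$ then lies within $O(1/k)$ of $\operatorname{sp}\mathcal G'$. Along a subsequence, therefore, $c_k\to c\in\mathcal C$, and $f_k(c_k\lambda)\ge f_0(c\lambda)$ for large $k$. This contradicts (13).

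Hence $\Phi_{f_k}(\mathcal G)>r\Phi_{f_k}(\mathcal G')$ for some $k$. Theorem 6, with $f=f_k$ and $\varepsilon_0$ small, gives agents violating (b) and (c). $\square$

For graphs of equal total weight the centralized costs agree. The theorem then also orders the full optimal costs of agents in standard form.

**Corollary 8.** Let $\mathcal G$ be non-uniform and let $\operatorname{tr}\mathcal L=\operatorname{tr}\mathcal L'$. The following are equivalent.

(a) $m_{\mathcal G'}=\sum_{c\in\mathcal C}\pi_c\,m_{\mathcal G}(\cdot/c)$ for some probability vector $\pi$.

(b) $J^*_\Sigma(\mathcal G)\le J^*_\Sigma(\mathcal G')$ for every agent.

(c) $J^*_\Sigma(\mathcal G)\le J^*_\Sigma(\mathcal G')$ for every agent in standard form.

If, in addition, both graphs have $N$ nodes and $\mathcal L$ has simple eigenvalues, these conditions hold only when $\mathcal L$ and $\mathcal L'$ are cospectral.

*Proof.* Apply Theorem 7 with $r=1$. The two sides of (2) have the same sum over $\mu$, so all inequalities in (2) must be equalities. Under the additional assumptions, $c\operatorname{sp}\mathcal G$ has $N-1$ elements and so exhausts the nonzero eigenvalues of $\mathcal L'$. Equality of the traces gives $c=1$. $\square$

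Next we determine the worst-case effect of adding a single edge in a basic case.

**Corollary 9.** Let $\mathcal R_N$ and $\mathcal P_N$ be the ring and the path on $N\ge4$ nodes, with unit weights. Then
$$r(\mathcal R_N,\mathcal P_N)=\begin{cases}2,&N\text{ odd},\\ \infty,&N\text{ even}.\end{cases}$$

*Proof.* Let $\mu_k=4\sin^2(k\pi/2N)$. The nonzero eigenvalues of the path are $\mu_1<\dots<\mu_{N-1}$, all simple. Those of the ring are the $\mu_k$ with $k$ even and $2\le k\le N$. They are double, except for $\mu_N$.

Let $c\in\mathcal C$. Comparing largest eigenvalues gives $c\le1$, so $c\mu_2\in\{\mu_1,\mu_2\}$. If $c\mu_2=\mu_1$, then $c\mu_4/\mu_1=4\cos^2(\pi/N)$. This lies strictly between $1$ and $\mu_2/\mu_1=4\cos^2(\pi/2N)$, so $c\mu_4$ is not an eigenvalue of the path. Hence $c=1$. This value belongs to $\mathcal C$ exactly when $N$ is odd, and then (2) reads $2\le r$. $\square$

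**Example 10.** Let $N\ge4$. The complete graph with one edge removed has spectrum $\{N-2,N\}$, and the star has spectrum $\{1,N\}$. Their eigenratios are $N/(N-2)$ and $N$, but neither spectrum contains a dilate of the other. Scale the two graphs to equal total weight. By Theorem 7, the star is better by an arbitrarily large factor for suitable agents. By Corollary 8, it is strictly better for some agent in standard form.

Nontrivial comparisons do exist. Let $\mathcal G$ be the three-node path with weights $6$, so that $m_{\mathcal G}(6)=6$ and $m_{\mathcal G}(18)=18$. Let $\mathcal G'$ consist of four unit-weight triangles sharing one node. At its eigenvalues $1,3,9$, the function $m_{\mathcal G'}$ takes the values
$$(3,12,9)=\tfrac12(6,18,0)+\tfrac12(0,6,18).$$
Hence $\mathcal G$ is at least as good as $\mathcal G'$ for every agent.

Finally, we consider a change of the graph after the gain has been chosen. The suboptimal gains $K=-cB^\top P$ of Jiao et al. (2018) satisfy
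$$A^\top P+PA-2c\lambda_2PBB^\top P<0,\qquad P\ge0.$$
Thus $A+\mu BK$ is Hurwitz for all $\mu\ge\lambda_2$, and these gains tolerate any increase of the edge weights. Optimal gains can lose this property completely.

**Theorem 11.** Let $\mathcal G$ be non-uniform and let $Z_0\subset(0,\infty)\setminus\operatorname{sp}\mathcal G$ be compact. There are an agent $\Sigma$ in standard form, with $A$ Hurwitz, $C^\top C>0$ and $EE^\top>0$, and a number $\gamma>J^*_\Sigma(\mathcal G)$, such that:

(i) the infimum $J^*_\Sigma(\mathcal G)$ is attained;

(ii) if $J_{\Sigma,\mathcal G}(K)<\gamma$, then $A+\mu BK$ fails to be Hurwitz for every $\mu\in Z_0$.

*Proof.* Choose $\vartheta>1$ so close to $1$ that the compact set $Z=[\vartheta^{-1},\vartheta]\cdot Z_0$ is disjoint from $\Lambda=\operatorname{sp}\mathcal G$. Take a continuous $f$ with values in $[0,1]$ that vanishes on $[\lambda_2,\lambda_N]$ and equals $1$ outside $(\lambda_2/\vartheta,\vartheta\lambda_N)$. Apply Theorem 4 with $\varepsilon=\lambda_2/(2\operatorname{tr}\mathcal L)$. For small $\eta$ we have
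$$J_{\Sigma_\eta,\mathcal G}(K_0)<\lambda_2/2.$$

We claim that, for small $\eta$, every $K$ with $J_{\Sigma_\eta,\mathcal G}(K)<\lambda_2/2$ satisfies $\phi_\eta(\mu K)=\infty$ for all $\mu\in Z_0$. Otherwise there are counterexamples $\eta_k\to0$, $K^{(k)}$ and $\mu_k\to\mu\in Z_0$. Theorem 4(ii) then gives $c>0$ with
$$\sum_{i=2}^N\lambda_if(c\lambda_i)\le\lambda_2/2\qquad\text{and}\qquad c\mu\notin Z.$$
The first relation forces $\vartheta^{-1}\le c\le\vartheta$, which contradicts the second.

Fix such an $\eta$. Take $\Sigma=\Sigma^\tau$ from Lemma 5 and put $\gamma=\beta_\tau\operatorname{tr}\mathcal L+\lambda_2/2$. By (11), the gain $QK_0$ has cost below $\gamma$ when $\tau$ is small. Also by (11), if $QK$ has cost below $\gamma$, then $J_{\Sigma_\eta,\mathcal G}(K)<\lambda_2/2$. This proves (ii).

For (i), the structural properties of $\Sigma$ give a constant $c_0>0$ such that
$$\phi_\Sigma(F)\ge c_0\big(\|Fe^{(A+BF)t}\|_2^2+\|e^{(A+BF)t}\|_2^2\big).$$
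By Lemma 2, a minimizing sequence is bounded, so it has a limit point $K$. Fatou's lemma shows that $e^{(A+\lambda_iBK)t}$ is square integrable for each $i\ge2$, so $K$ synchronizes the network. It also shows that $J_{\Sigma,\mathcal G}(K)\le J^*_\Sigma(\mathcal G)$. $\square$

For instance, fix $0<\epsilon<1$ and take $Z_0=\{(1-\epsilon)\lambda_2,(1+\epsilon)\lambda_N\}$. The resulting agents are stable when uncoupled. Under any optimal protocol, multiplying all edge weights by either $1-\epsilon$ or $1+\epsilon$ destroys synchronization.

## 6. Conclusion

We have determined the sharp agent-independent comparison between the optimal distributed $\mathcal H_2$ cost on a non-uniform graph and that on any other graph. The only bounds of this kind are those obtained by rescaling a gain and averaging. In particular, a smaller eigenratio does not guarantee a smaller optimal cost. On non-uniform graphs, optimal protocols can also lose all of the gain margin of the Riccati-based suboptimal designs.

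The agents used to prove sharpness have many inputs, very lightly damped modes and a stable uncontrollable part. In standard form, the unbounded ratios concern the excess cost, which may be a small fraction of the total. We have not determined the comparison constant for single-input agents, for agents of bounded order, or for the total cost in standard form beyond Corollary 8.

## References

Barahona, M. and Pecora, L.M. (2002). Synchronization in small-world systems. *Physical Review Letters*, 89(5), 054101.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2), 265–272.

Doyle, J.C. (1978). Guaranteed margins for LQG regulators. *IEEE Transactions on Automatic Control*, 23(4), 756–757.

Duan, Z., Chen, G., and Huang, L. (2009). Disconnected synchronized regions of complex dynamical networks. *IEEE Transactions on Automatic Control*, 54(4), 845–849. arXiv:0706.2899.

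Fatkhullin, I. and Polyak, B. (2021). Optimizing static linear feedback: gradient method. *SIAM Journal on Control and Optimization*, 59(5), 3887–3911.

Francis, B.A. and Wonham, W.M. (1976). The internal model principle of control theory. *Automatica*, 12(5), 457–465.

Jiao, J., Trentelman, H.L., and Camlibel, M.K. (2018). A suboptimality approach to distributed $\mathcal H_2$ optimal control. arXiv:1804.07382.

Kashyap, M. and Lessard, L. (2023). Guaranteed stability margins for decentralized linear quadratic regulators. arXiv:2304.07576.

Li, Z., Duan, Z., and Chen, G. (2011). On $H_\infty$ and $H_2$ performance regions of multi-agent systems. *Automatica*, 47(4), 797–803.

Li, Z., Duan, Z., Chen, G., and Huang, L. (2010). Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint. *IEEE Transactions on Circuits and Systems I*, 57(1), 213–224.

Mousavi, H.K. and Motee, N. (2019). Explicit characterization of performance of a class of networked linear control systems. arXiv:1908.01421.

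Nishikawa, T. and Motter, A.E. (2006). Maximum performance at minimum cost in network synchronization. *Physica D*, 224, 77–89.

Siami, M. and Motee, N. (2017). Growing linear consensus networks endowed by spectral systemic performance measures. arXiv:1706.07832.

Torgersen, E.N. (1972). Comparison of translation experiments. *Annals of Mathematical Statistics*, 43(5), 1383–1399.
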